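\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Record}{\mathsf{Record}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\keys}{\mathcal{K}}

\title{Pure Edge Privacy for Set Intersections\\ and Parallel Aggregation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study set systems under edge differential privacy, which hides whether one element lies in one set. Many parallel algorithms repeatedly add up, for every set, the hidden states of its elements. One edge can change a state, and with it nearly all of the sums. We show that a small multiplicative error is enough to release these sums with polylogarithmic additive error, under \emph{pure} differential privacy and in polynomial time.

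Our main result is more general. For each constant $k$, we give a polynomial-time $\epsilon$-differentially private algorithm that evaluates $Q$ given multilinear polynomials, of degree $k$ and with nonnegative coefficients, at a private point of $[0,1]^N$. With high probability, each value is correct up to a factor $1\pm\eta$ and an additive error of $\epsilon^{-k}\poly(\log(NQ)/\eta)$ times the largest partial derivative, of any positive order, of that polynomial at the point. In particular, all $k$-wise intersection sizes of $m$ sets on $n$ elements can be released under $\epsilon$-edge privacy with factor $1\pm\eta$ and additive error $\epsilon^{-k}\poly(\log(nm)/\eta)$.

It follows that any $R$-round algorithm whose elements communicate only through such sums can be run under $\epsilon$-edge privacy, if it tolerates a factor $1\pm\eta$ and an additive error $(R/\epsilon)^2\poly(\log(nmR)/\eta)$ in each sum. We use this to compute implicit $(1\pm\eta)$-approximate solutions of feasible mixed packing and covering programs with coefficients and variables in $[0,1]$, whenever the right-hand sides are at least $\epsilon^{-2}\poly(\log(nm)/\eta)$. If whole columns are protected instead of single entries, right-hand sides of order $m/\epsilon$ are necessary.
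\end{abstract}

\newpage

\section{Introduction}

This paper asks which computations on a set system are possible under edge differential privacy. The input is a universe $\mathcal{U}$ of $n$ elements and a family $\mathcal{S}=\{S_1,\ldots,S_m\}$ of subsets. The output should reveal little about whether any one element belongs to any one set. Dhulipala and Li~\cite{DL24} proposed this notion for Max Cover and Set Cover, and argued that parallel algorithms are a natural source of private ones. Their proposal raises two general questions: how much accuracy does the finer notion of privacy buy, and which parallel algorithms can be made private? We begin with a scenario for each.

\begin{example}\label{ex:overlap}
A health department knows which of $m$ venues each of $n$ residents attends. For every pair or triple of venues, it would like to publish the number of residents who attend all of them, since infections travel along these overlaps. No single visit should be exposed.
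\end{example}

One visit can affect about $m^{k-1}$ of the $k$-wise overlaps. The Laplace mechanism therefore has error polynomial in $m$, and randomized response has error of order $\sqrt n$. Both drown out every small overlap.

\begin{example}\label{ex:lp}
The department now invites residents for regular testing. Every venue needs a minimum number of tested visitors, and every clinic can test only so many of its registered patients. Each resident should be able to work out whether they are invited from a public announcement and their own data. This is a mixed packing and covering program with one variable per resident.
\end{example}

Without privacy, such programs can be solved approximately in polylogarithmically many parallel rounds~\cite{LN93,You01}. In a round, each element updates a state and each set adds up the states of its elements. Parallel greedy algorithms for Set Cover~\cite{BPT11} compute sums of the same kind. There, the state says whether the element is still uncovered, and the sums are the residual sizes of the sets.

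Having few rounds does not make these sums private. The state of an element depends on its edges, so one edge can alter the sum of every set containing the element. This affects~\cite{DL24} itself, where Line 3 of Algorithm 2 releases the residual sizes with noise calibrated to $\ell_1$-sensitivity 1. If the differing edge joins an element to the only chosen set covering it, then all other sets containing that element change their residual size. The approximation guarantees stated in~\cite{DL24} are attainable by another method~\cite{GKK24}, but that method does not release the sums.

\subsection{Our Contributions}

The quantities in both examples are polynomials in private variables, with low degree and nonnegative coefficients. For such a polynomial $q$, let $\Delta(q,x)$ be its largest partial derivative of positive order at $x$. Our main result releases many of them at once. In this subsection, $k$ is a constant, $\epsilon\le1$, $\eta\le 1/2$, and all accuracy guarantees hold with high probability.

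\begin{theorem}[informal; see Theorem~\ref{thm:main}]\label{thm:intro-main}
Let $q_1,\ldots,q_Q$ be multilinear polynomials of degree at most $k$ with nonnegative coefficients, given in advance. There is a polynomial-time algorithm, $\epsilon$-differentially private with respect to each coordinate of $x\in[0,1]^N$, that estimates every $q_i(x)$ to within
\[
\eta\, q_i(x)+\epsilon^{-k}\poly(\log(NQ)/\eta)\cdot\Delta(q_i,x).
\]
\end{theorem}

For an intersection size, $\Delta$ is at most 1. This handles Example~\ref{ex:overlap}.

\begin{corollary}[informal; see Corollary~\ref{cor:marginals}]\label{cor:intro-marginals}
All $k$-wise intersection sizes, and more generally all $k$-way marginals, can be released in polynomial time under $\epsilon$-edge privacy, up to a factor $1\pm\eta$ and an additive error $\epsilon^{-k}\poly(\log(nm)/\eta)$.
\end{corollary}

Next we treat the hidden states as additional private variables. In an \emph{aggregation algorithm} (Definition~\ref{def:agg}), each element computes a state in $[0,1]$ in each round. The state may be an arbitrary function of the element's own edges and of everything published so far. The total state of each set is then published.

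\begin{theorem}[informal; see Theorem~\ref{thm:compile}]\label{thm:intro-compile}
Every $R$-round aggregation algorithm can be run under $\epsilon$-edge privacy with polynomial overhead, so that each published total is correct up to a factor $1\pm\eta$ and an additive error $(R/\epsilon)^2\poly(\log(nmR)/\eta)$.
\end{theorem}

To apply this theorem, one only has to check that the parallel algorithm tolerates these errors. We do so for Example~\ref{ex:lp}.

\begin{theorem}[informal; see Theorem~\ref{thm:lp}]\label{thm:intro-lp}
Consider a feasible mixed packing and covering program with variables and private coefficients in $[0,1]$, and public right-hand sides of at least $\epsilon^{-2}\poly(\log(nm)/\eta)$. An implicit integral solution that meets every constraint up to a factor $1\pm\eta$ can be computed in polynomial time under $\epsilon$-edge privacy.
\end{theorem}

Standard arguments show that both edge privacy and the multiplicative error are needed for these results.

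\begin{theorem}[informal; see Section~\ref{sec:lower}]
Suppose that all edges of an element are protected together, and $\eta=1/10$. Then the set sizes alone require additive error $\Omega(\min\{n,m/\epsilon\})$, and the programs above require right-hand sides $\Omega(m/\epsilon)$. Under edge privacy with $\eta=0$ and $m>n$, pairwise intersection sizes and residual sizes require additive error $\Omega(\sqrt n)$.
\end{theorem}

The proof of Theorem~\ref{thm:intro-main} has two parts. The first reduces the degree. In each monomial we replace the product of some of the variables by a public weight. This gives a \emph{prediction} of lower degree, which we estimate recursively. We use the data to check the prediction, and only failed checks are charged to the variables involved. A group of variables that takes part in too many failed checks moves to the next level and receives a new weight. A potential function shows that polylogarithmically many levels suffice.

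The second part obtains pure privacy. Adding one variable can make it far more likely that many checks of the form ``the value is not too small'' all pass. For this reason, charging only the failed checks normally gives approximate privacy. Our remedy is to \emph{boost} each variable with a tiny probability that does not depend on the data. A boosted variable has logarithmic weight in these checks. If adding a variable makes a transcript noticeably more likely, then boosting it makes the transcript polynomially more likely, and so boosting already accounts for that transcript.

The polylogarithmic factors have large exponents, which grow quickly with $k$. We have not tried to optimize them, and we do not claim that the dependence on $\epsilon$ is optimal.

\subsection{Related Work}

Private coverage problems originate in~\cite{GLM10}. Ghazi et al.~\cite{GKK24} obtained tight bounds for Max Cover and Set Cover under pure privacy. They showed that subsampling turns a guarantee against adding a record into a two-sided guarantee. We use that idea and their one-sided exponential noise; boosting extends the approach to checks in the opposite direction. Dhulipala et al.~\cite{DLR22} gave a transformation from ``locally adjustable'' graph algorithms to private ones. There, the states entering a count have already been made private, so an edge affects few counts per round. In Theorem~\ref{thm:intro-compile} the states stay hidden.

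Edge privacy for set systems is the same as per-attribute privacy for binary records, which was studied by Ghazi, Kumar, Manurangsi and Steinke~\cite{GKMS23}. For $k$-way marginals under concentrated privacy, they bound the error averaged over all queries or over groups of attribute-disjoint queries, and they leave a maximum-error bound open. Corollary~\ref{cor:intro-marginals} gives maximum error $2\eta n$ once $n$ is polylogarithmic in $m$. This provides such a bound for constant $k$, under pure privacy and in polynomial time, although with worse dependence on $\eta$ and $\epsilon$.

The closest earlier result is PREM~\cite{GGK25}, a relative-error version of private multiplicative weights~\cite{HR10}. It answers public \emph{linear} queries with polylogarithmic additive error under approximate privacy. Under pure privacy, its additive error grows with the square root of the database size. From PREM we take the idea of combining many violated queries in one update and setting aside the part of the data that is already handled. Charging only the tests that fire goes back to~\cite{KMS21,CL23}. For linear queries with purely additive error, the square-root rate under pure privacy was recently attained by Fitzsimons~\cite{Fit26}, and in polynomial time by Zou~\cite{Zou26}, whose algorithm also randomizes its input. For nonlinear queries, Karwa et al.~\cite{KRSY11} release a single subgraph count by privately bounding its higher-order local sensitivities, much as we bound derivatives. Ghazi et al.~\cite{GHKM23} answer many queries over a join, with error that grows with the size of the whole join.

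Implicit solutions are studied in the billboard model of Hsu et al.~\cite{HHR14}. When an agent's entire input is protected, Huang and Zhu~\cite{HZ18} solve packing problems under approximate privacy with supply of order $\sqrt m$. Ene et al.~\cite{ENNV26} solve positive linear programs in a different model, where whole constraints are private and some constraints may be violated. The non-private algorithm behind Theorem~\ref{thm:intro-lp} is a variant of Young's~\cite{You01}.

\section{Preliminaries}

Throughout, $n,m,N\ge2$ and $0<\epsilon\le1$. Constants hidden by $O_k(\cdot)$ depend only on $k$. We count real arithmetic, exponentials, logarithms and exact sampling of Bernoulli and exponential variables at unit cost. Our time bounds hold on every run.

\subsection{Differential Privacy Background}

\begin{definition}
Given a symmetric neighbor relation on inputs, a mechanism $\mathcal M$ is \emph{$\epsilon$-differentially private} if $\Pr[\mathcal M(x)\in Y]\le e^\epsilon\Pr[\mathcal M(x')\in Y]$ for all neighbors $x,x'$ and all measurable $Y$.
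\end{definition}

Two points of $[0,1]^N$ are neighbors if they differ in one coordinate. We use three standard facts~\cite{DR14}. Post-processing preserves privacy. Privacy parameters add under adaptive composition. Finally, inputs that are $t$ neighbor steps apart satisfy the inequality above with $e^{t\epsilon}$, which is called group privacy.

\subsection{Edge Privacy, Node Privacy and Implicit Solutions}

We represent a set system by its incidence matrix $A$, where $A_{iu}=1$ if $u\in S_i$. More generally, we allow $A\in[0,1]^{m\times n}$. Under \emph{edge privacy}, two matrices are neighbors if they differ in one entry. Under \emph{node privacy}, they are neighbors if they differ in one column. Note that our node privacy protects the memberships of an element, and not only whether it must be covered.

An \emph{implicit solution} is a public message, called the billboard, from which each element computes its own output using its column and its own coins. If the billboard is private, then a neighboring change in column $u$ changes the joint distribution of all other outputs by a factor of at most $e^\epsilon$. This property is called \emph{joint} privacy~\cite{HHR14}.

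\subsection{Polynomial Queries}

A \emph{query of degree $k$} is a polynomial $q=\sum_{I\subseteq[N],\,|I|\le k}c_IX^I$ with all $c_I\ge0$, where $X^I=\prod_{v\in I}X_v$. It is given by its list of coefficients. We write
\[
\partial_Wq=\sum_{I\supseteq W}c_IX^{I\setminus W},\qquad \Delta(q,x)=\max_{W\ne\emptyset}\partial_Wq(x),
\]
and abbreviate $\partial_{\{v\}}$ to $\partial_v$. Observe that $\Delta(q,x)=0$ exactly when $q$ is constant, and that
\begin{equation}\label{eq:higher}
\Delta(\partial_Wq,x)=\max_{W'\supsetneq W}\partial_{W'}q(x),
\end{equation}
where an empty maximum is 0. If the monomials of $q$ are pairwise disjoint and have coefficients at most 1, then $\Delta(q,x)\le1$ on $[0,1]^N$. We will need the following concentration inequality.

\begin{lemma}[Kim and Vu~\cite{KV00}]\label{lem:kv}
Let $q$ be a query of degree $k$, and let $y\in\{0,1\}^N$ have independent coordinates. Put $E'=\max_{W\neq\emptyset}\mathbb E[\partial_Wq(y)]$ and $E=\max\{\mathbb E[q(y)],E'\}$. Then for every $t>1$,
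\[
\Pr\Big[|q(y)-\mathbb E[q(y)]|>8^k\sqrt{k!}\;t^k\sqrt{EE'}\Big]=O_k(e^{-t}N^{k-1}).
\]
\end{lemma}

\section{Safe Probing Algorithms}\label{sec:probe}

This section describes a restricted way of accessing the data, together with a condition under which it gives pure privacy. Our algorithms never read $x$. They interact with a random \emph{world} drawn from it.

\begin{definition}
Fix $\Lambda\ge1$. A \emph{world} declares each variable $v\in[N]$ \emph{absent}, \emph{present} or \emph{boosted}. It defines vectors $y$ and $\bar y$, where $(y_v,\bar y_v)$ equals $(0,0)$, $(1,1)$ or $(1,\Lambda)$ respectively.
\end{definition}

The only operation on a world is a \emph{probe}, which checks whether the value of a query lies between two thresholds.

\begin{algorithm}[h]
\caption{$\Probe(g,\theta^-,\theta^+,b)$}\label{alg:probe}
\textbf{Input:} Query $g$ of degree $k$, thresholds $\theta^-,\theta^+$, noise scale $b>0$\\
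\begin{algorithmic}[1]
\STATE Let $Y=g(y)+Z$, where $Z$ is exponential with mean $b$.
\STATE Independently, with probability $\varphi=1/\big(1+e^{(g(\bar y)-\theta^-)/b}\big)$, return $(\textsf{low},Y)$.
\STATE Otherwise, return $(\textsf{high},Y)$ if $Y>\theta^+$, and $(\textsf{quiet},\theta^+)$ if $Y\le\theta^+$.
\end{algorithmic}
\end{algorithm}

We call a probe \emph{loud} if it returns \textsf{low} or \textsf{high}. Let $f_b$ be the density of $Z$. The likelihoods of the three kinds of outcome are
\begin{equation}\label{eq:likelihood}
\varphi\cdot f_b(Y-g(y)),\qquad(1-\varphi)\cdot f_b(Y-g(y)),\qquad(1-\varphi)\cdot\Pr[g(y)+Z\le\theta^+].
\end{equation}

A \emph{probing algorithm} accesses the world only through a bounded number of probes, and is otherwise deterministic. Its \emph{transcript} is the list of outcomes. The transcript determines the arguments of every probe, so its likelihood in a given world is a product of factors from (\ref{eq:likelihood}). We say that it is \emph{possible} in that world if the product is positive. On a possible transcript, every probe returns a number that is at least $g(y)$.

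\begin{definition}\label{def:safe}
A probing algorithm is \emph{$\xi$-safe} if the following hold in every world, on every possible transcript, and for every $v\in[N]$:
\begin{enumerate}
\item Each probe has $\partial_vg(y)/b\le\xi$.
\item The sum of $\partial_vg(y)/b$ over all loud probes is at most $\xi$.
\end{enumerate}
\end{definition}

The definition places no bound on the total influence of a variable on the quiet probes.

\begin{lemma}\label{lem:pure}
Let $k\ge1$, $0<\pi<1$, $\Lambda=1+e(1+\ln(1/\pi))$ and $\omega=\epsilon/10$. Given $x\in[0,1]^N$, draw a world as follows. Independently for each $v$, boost $v$ with probability $\pi$. If $v$ is not boosted, make it present with probability $\omega x_v$ and absent otherwise. Then the transcript of any $\Lambda^{-k}$-safe probing algorithm with probes of degree $k$ is $\epsilon$-differentially private as a function of $x$.
\end{lemma}

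\begin{proof}
Fix a variable $v$, the status of all other variables, and a transcript. Let $P_0$, $P_1$ and $P_*$ be the likelihoods of the transcript when $v$ is absent, present and boosted. We claim that
\begin{equation}\label{eq:three}
P_1\le e^2P_0+\pi P_*.
\end{equation}
We may assume that $P_1>0$, so that Definition~\ref{def:safe} applies. For each probe, let $a=\partial_vg(\bar y)/b$. Neither $a$ nor $\partial_vg(y)$ depends on the status of $v$. Since $\bar y\le\Lambda y$, we have $a\le\Lambda^{k-1}\partial_vg(y)/b$. Hence $\Lambda a\le1$ for every probe, and the sum of $\Lambda a$ over the loud probes is at most 1.

Let $\varphi(t)$ be the value of $\varphi$ when $\bar y_v=t$. Since $g$ is affine in $\bar y_v$,
\[
-a\le\frac{d}{dt}\ln\varphi(t)\le0\qquad\text{and}\qquad\frac{d}{dt}\ln(1-\varphi(t))=a\,\varphi(t).
\]
In particular, $\varphi(0)/e\le\varphi(t)\le\varphi(0)$ for $0\le t\le\Lambda$. Let $s$ be the sum of $a\,\varphi(0)$ over all probes that did not return \textsf{low}.

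First change $v$ from absent to present. The product of the factors $1-\varphi$ grows by a factor of at most $e^s$. The factors $\varphi$ and $\Pr[g(y)+Z\le\theta^+]$ do not grow. The density factor of a loud probe grows by a factor of at most $\exp(\partial_vg(y)/b)$, so the product of these grows by a factor of at most $e$. Thus $P_1\le e^{1+s}P_0$, which proves (\ref{eq:three}) when $s\le1$.

Now suppose that $s>1$, and change $v$ from present to boosted. The vector $y$ stays the same, so only the factors $\varphi$ and $1-\varphi$ change. The product of the factors $\varphi$ shrinks by a factor of at most $e$, because they belong to loud probes. The product of the factors $1-\varphi$ grows by a factor of at least $\exp((\Lambda-1)s/e)\ge e/\pi$. Thus $P_*\ge P_1/\pi$, and (\ref{eq:three}) holds again.

Averaging over the status of $v$, the likelihood of the transcript is
\[
P(x_v)=\pi P_*+(1-\pi)\big((1-\omega x_v)P_0+\omega x_vP_1\big).
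\]
By (\ref{eq:three}), $(1-\pi)P_1\le e^2P(0)$. Therefore $(1-\omega)P(0)\le P(x_v)\le(1+e^2\omega)P(0)$ for every $x_v\in[0,1]$. Changing $x_v$ thus multiplies the likelihood by at most $(1+e^2\omega)/(1-\omega)\le e^{10\omega}=e^\epsilon$. The distribution of the other statuses does not depend on $x_v$, so we may average over them and integrate over transcripts.
\end{proof}

\section{Differentially Private Release of Polynomials}\label{sec:release}

We now construct a safe probing algorithm that answers many queries. Safety must hold on every possible transcript, so we arrange that the algorithm never underestimates.

\begin{theorem}\label{thm:core}
For every $k\ge0$ there is a constant $c_k$ with the following property. Let $Q\ge1$, let $\xi,\eta,\beta\in(0,1/2]$, and put $\Gamma=\ln(NQ/\beta)/(\xi\eta)$. There is a probing algorithm that receives up to $Q$ queries of degree $k$ one at a time, and either answers each of them or aborts, such that:
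\begin{enumerate}[label=(\roman*)]
\item For every sequence of queries it is $\xi$-safe and runs in time $(NQ\Gamma)^{O_k(1)}$. In every world and on every possible transcript, each answer to a query $q$ is at least $q(y)$.
\item Fix a world with no boosted variable, and let the queries be chosen adaptively, possibly with knowledge of the world. With probability at least $1-\beta$, the algorithm does not abort and each answer is at most $(1+\eta)q(y)+\Gamma^{c_k}\Delta(q,y)$.
\end{enumerate}
\end{theorem}

The construction is recursive. Constant queries are always answered exactly, which settles $k=0$ with $c_0=0$. For $k\ge1$, set
\[
\mu=\eta/12,\qquad\gamma=\mu/4,\qquad\eta'=\mu/96,\qquad\kappa=\gamma\mu/32,\qquad Q'=\lceil(NQ\Gamma)^C\rceil,
\]
where $C\ge1$ is a constant depending on $k$ that we choose later. Let $\Est$ be a single instance of the algorithm for degree $k-1$, with parameters $(Q',\xi/2,\eta',\beta/2)$. Let $\alpha\ge1$ be the coefficient of $\Delta$ in its guarantee (ii). Our algorithm aborts if $\Est$ aborts, or if it is about to call $\Est$ more than $Q'$ times.

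A \emph{key} is a nonempty set of at most $k$ variables. The family $\keys$ of keys has size at most $N^k$, and we fix an order on it. For an integer $\lambda\ge1$, define
\[
K=2^{k+3}\lambda/\kappa,\qquad\rho=2K\alpha/\eta',\qquad L_U=\rho^{\,k+1-|U|}\quad(U\in\keys),\qquad L=\rho^k,\qquad\nu=N^kLe^{-\lambda}.
\]
We take the least $\lambda$ for which $8\lambda\nu<\kappa^2$. Since $L$ is polynomial in $\lambda$, this gives $\lambda=O_k(\ln(N\alpha/\eta))$. Note that $4\le L_U\le L$. The number of levels, the noise scale and the noise bound are
\[
T=1+\lceil4\lambda^2/\kappa\rceil,\qquad b=4TKL/\xi,\qquad B=b\ln(4QT/\beta).
\]

The algorithm keeps the following state between queries. All of it is determined by the queries and the transcript.
\begin{itemize}
\item For each level $\ell\in[T]$, a set $H_\ell$ of \emph{closed} keys, initially empty. We also put $H_0=\keys$.
\item For each $U\in H_{\ell-1}$, a weight $z_{\ell,U}\in[e^{-\lambda},1]$, which stands in for $y^U$ at level $\ell$. It is assigned once, when $U$ enters $H_{\ell-1}$. We put $z_{1,U}=e^{-\lambda}$.
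\item Polynomials $F_\ell$, $G^+_{\ell,U}$ and $G^-_{\ell,U}$, initially zero. We write $G_{\ell,U}=G^+_{\ell,U}+G^-_{\ell,U}$.
\end{itemize}

A polynomial $h$ is \emph{split} at level $\ell$ if each of its monomials has been assigned an \emph{owner}, which is a key of $H_{\ell-1}$ contained in the monomial. Grouping the terms by owner, we write $h=\sum_UX^Uh_U$. The \emph{prediction} of $h$ is
\[
\pred_\ell(h)=\sum_Uz_{\ell,U}\,h_U,
\]
and this is a query of degree $k-1$. Algorithm~\ref{alg:record} stores a split polynomial whose prediction turned out to be wrong. The sign says whether the true value was above or below the prediction. Algorithm~\ref{alg:answer} answers a query.

\begin{algorithm}[h]
\caption{$\Record(\ell,h,\sigma)$}\label{alg:record}
\textbf{Input:} Level $\ell$, split polynomial $h=\sum_UX^Uh_U$, sign $\sigma\in\{+,-\}$\\
\begin{algorithmic}[1]
\STATE Add $h$ to $F_\ell$, and add $h_U$ to $G^\sigma_{\ell,U}$ for every $U$.
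\FOR{each key $U\notin H_\ell$}
\STATE $\hat F\leftarrow\Est(\partial_UF_\ell)$, \ $\hat G^+\leftarrow\Est(G^+_{\ell,U})$, \ $\hat G^-\leftarrow\Est(G^-_{\ell,U})$.
\STATE (\emph{Reset.}) If $\hat F>KL_U$, add $U$ to $H_\ell$ and set $z_{\ell+1,U}=e^{-\lambda}$.
\STATE (\emph{Update.}) Otherwise, if $\hat G^++\hat G^->L_U$, add $U$ to $H_\ell$ and set\\ \qquad $z_{\ell+1,U}=\min\big\{1,\ e^{-\lambda}+z_{\ell,U}\exp\big(\gamma(\hat G^+-\hat G^-)/L_U\big)\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Answering a query of degree $k$}\label{alg:answer}
\textbf{Input:} Query $q$\\
\begin{algorithmic}[1]
\STATE If $q$ is constant, return it. Otherwise let $s=\max_{W\in\keys}\Est(\partial_Wq)$ and $r=(q-q(0))/s$.
\FOR{$\ell=1,\ldots,T$}
\STATE Let $g$ consist of the terms of $r$ that contain no key of $H_\ell$. Give each term the first key of $H_{\ell-1}$ that it contains as its owner. Let $p=\pred_\ell(g)$.
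\STATE Call a key $W$ \emph{heavy} if $\Est(\partial_Wp)>L_W$. If some key is heavy, pick a heavy $W$ of maximum size, run $\Record(\ell,\sum_UX^U\partial_Wg_U,-)$, and go back to Line 3.
\STATE $\hat p\leftarrow\Est(p)$, \ $\theta^-\leftarrow(1-\eta/2)\hat p-\alpha L-2B$, \ $\theta^+\leftarrow(1+\eta/4)\hat p+2B$.
\STATE Run $\Probe(g,\theta^-,\theta^+,b)$, and let $a_\ell$ be the number it returns.
\STATE If the outcome is \textsf{high}, run $\Record(\ell,g,+)$. If it is \textsf{low}, run $\Record(\ell,g,-)$.
\STATE $r\leftarrow r-g$.
\ENDFOR
\STATE If $r\ne0$, abort. Otherwise return $q(0)+s\sum_\ell a_\ell$.
\end{algorithmic}
\end{algorithm}

Owners exist in Line 3, because a term that survives level $\ell-1$ contains a key of $H_{\ell-1}$. An update is also well defined: if $U\notin H_{\ell-1}$, then $G^\pm_{\ell,U}$ are zero and are estimated exactly, so $U$ is not updated. Line 4 is needed because a prediction can have large derivatives even though $g$ does not. Such a derivative is itself a wrong prediction, and we record it as one.

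\subsection{Guarantees on Every Run}

\begin{lemma}\label{lem:always}
In every world and on every possible transcript, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every $g$ in Line 3 has $\Delta(g,y)\le1$, and every recorded $h$ has $\Delta(h,y)\le1$. If $h$ is recorded in Line 4, then also $h(y)\le1$.
\item At all times, $\partial_UF_\ell(y)\le2KL_U$ and $G_{\ell,U}(y)\le2L_U$. The polynomials $\partial_UF_\ell$ and $G^\pm_{\ell,U}$ do not change after $U$ enters $H_\ell$.
\item Every answer is at least $q(y)$, and both conditions of $\xi$-safety hold.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $\Est$ never underestimates. So $s\ge\Delta(q,y)>0$, and $\Delta(g,y)\le1$ because $g$ is coefficientwise at most $q/s$. The polynomial $g_U$ does not involve the variables of $U$, so $\partial_Wg_U=0$ when $W$ meets $U$. The polynomial recorded in Line 4 is therefore coefficientwise at most $\partial_Wg$. This proves (a).

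Consider a call $\Record(\ell,h,\sigma)$. No monomial of $h$ contains a key that is already in $H_\ell$, so the polynomials of those keys do not change. If $U\notin H_\ell$, then either this is the first record at level $\ell$ or the previous one left $U$ open. In both cases, $\partial_UF_\ell(y)\le KL_U$ and $G_{\ell,U}(y)\le L_U$ before the call. The call adds at most 1 to each, since $h_U(y)\le\partial_Uh(y)\le1$. This proves (b).

When an answer is returned, the probed polynomials sum to $(q-q(0))/s$. Each $a_\ell$ is at least the value of its polynomial, so the answer is at least $q(y)$. Each probe in Line 6 has $\partial_vg(y)/b\le1/b\le\xi$. Every loud one is added to some $F_\ell$, so by (b) the loud ones contribute at most $2TKL/b=\xi/2$ to the sum in Definition~\ref{def:safe}. All other probes are made by $\Est$, which is $(\xi/2)$-safe.
\end{proof}

\subsection{Bounding the Number of Levels}

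For this subsection, fix a world with no boosted variable, so that $\bar y=y$. Call a run \emph{good} if the following hold.
\begin{itemize}
\item $\Est$ does not abort, and every call satisfies $f(y)\le\Est(f)\le(1+\eta')f(y)+\alpha\Delta(f,y)$.
\item Every probe in Line 6 has $Z\le B$. If it returns \textsf{low} then $g(y)<\theta^-+B$, and otherwise $g(y)>\theta^--B$.
\end{itemize}
The first item fails with probability at most $\beta/2$ by induction. There are at most $QT$ probes in Line 6, and given the past, each violates the second item with probability at most $2e^{-B/b}$. So a run is good with probability at least $1-\beta$.

We first show that on a good run, closed keys and recorded polynomials are what they appear to be.

\begin{lemma}\label{lem:close}
On a good run, a key $U$ that is reset at level $\ell$ has $\partial_UF_\ell(y)\ge KL_U/2$. A key that is updated has $G_{\ell,U}(y)\ge L_U/2$, and its estimates satisfy
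\[
\big|(\hat G^+-\hat G^-)-(G^+_{\ell,U}(y)-G^-_{\ell,U}(y))\big|\le3\eta'L_U.
\]
\end{lemma}

\begin{proof}
Let $f$ be $\partial_UF_\ell$ or $G^\pm_{\ell,U}$. In each case $f$ is coefficientwise at most $\partial_UF_\ell$. By (\ref{eq:higher}) and Lemma~\ref{lem:always}(b), $\alpha\Delta(f,y)\le2K\alpha L_U/\rho=\eta'L_U$. A reset thus implies $KL_U<(1+\eta')\partial_UF_\ell(y)+\eta'L_U$, and an update implies $L_U<(1+\eta')G_{\ell,U}(y)+2\eta'L_U$. These give the two lower bounds. Finally, both errors $\hat G^\pm-G^\pm_{\ell,U}(y)$ lie in $[0,3\eta'L_U]$, since $G^\pm_{\ell,U}(y)\le2L_U$.
\end{proof}

\begin{lemma}\label{lem:margin}
On a good run, consider any call $\Record(\ell,h,\sigma)$, and let $p_h=\pred_\ell(h)$. Then
\[
\sigma\cdot(h(y)-p_h(y))\ge\mu\,(h(y)+p_h(y))\qquad\text{and}\qquad h(y)+p_h(y)\ge1.
\]
If the call is made in Line 4, then $p_h(y)\ge2$. Moreover, every probe in Line 6 returns $a_\ell\le(1+\eta)g(y)+2\alpha L+8B$.
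\end{lemma}

\begin{proof}
In Line 4 we have $p_h=\partial_Wp$. No larger key is heavy, so $\Delta(p_h,y)\le L_W/\rho$ by (\ref{eq:higher}). Since $W$ is heavy, $L_W<(1+\eta')p_h(y)+\eta'L_W$. Hence $p_h(y)\ge L_W/2\ge2$. As $h(y)\le1$, we get $p_h(y)-h(y)\ge(p_h(y)+h(y))/3$.

When Line 5 is reached, no key is heavy, so $\Delta(p,y)\le L$ and $p(y)\le\hat p\le(1+\eta')p(y)+\alpha L$. A \textsf{high} outcome gives
\[
g(y)>\theta^+-B\ge(1+\eta/4)p(y)+B,
\]
and a \textsf{low} outcome gives
\[
0\le g(y)<\theta^-+B\le(1-\eta/4)p(y)-B.
\]
Since $B\ge1$ and $\mu=\eta/12$, either one implies both claimed inequalities.

A loud probe returns at most $g(y)+B$. A quiet probe has $g(y)>\theta^--B$, that is, $(1-\eta/2)\hat p<g(y)+\alpha L+3B$. Using $1+\eta/4\le(1+\eta)(1-\eta/2)$, it returns
\[
\theta^+\le(1+\eta)(g(y)+\alpha L+3B)+2B\le(1+\eta)g(y)+2\alpha L+8B.\qedhere
\]
\end{proof}

The next lemma is the main step. We measure the keys that can own terms at level $\ell$ by their \emph{mass}
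\[
M_\ell=\sum_{U\in H_{\ell-1}}L_U\,(y^U+z_{\ell,U}).
\]

\begin{lemma}\label{lem:potential}
On a good run, $M_T<1$ whenever no call to $\Record$ is in progress.
\end{lemma}

\begin{proof}
Fix such a moment. For $a\in\{0,1\}$ and $z>0$, let $D(a,z)=a\ln(1/z)-a+z$, which is nonnegative. Define
\[
\Phi_\ell=\sum_{U\in H_{\ell-1}}L_U\,D(y^U,z_{\ell,U}).
\]
Since $z_{\ell,U}\ge e^{-\lambda}$, we have $0\le\Phi_\ell\le\lambda M_\ell$. Fix $\ell<T$, and abbreviate $z_U=z_{\ell,U}$, $G^\pm_U=G^\pm_{\ell,U}(y)$ and $G_U=G_U^++G_U^-$. Each key of $H_\ell$ was either updated or reset. Put
\[
M^{\rm up}=\sum_{U\text{ updated}}L_U(y^U+z_U),\qquad M^{\rm re}=\sum_{U\text{ reset}}L_U\,y^U.
\]
By Lemma~\ref{lem:always}(b), the conclusions of Lemma~\ref{lem:close} still hold for these keys at the present moment.

\emph{Updated keys decrease the potential.} Summing Lemma~\ref{lem:margin} over all records at level $\ell$ gives
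\begin{equation}\label{eq:margin}
\sum_{U\in H_{\ell-1}}(G^+_U-G^-_U)(y^U-z_U)\ge\mu\sum_{U\in H_{\ell-1}}G_U(y^U+z_U).
\end{equation}
Imagine that every $U\in H_{\ell-1}$ had its weight multiplied by $e^{w_U}$, where $w_U=\gamma(G^+_U-G^-_U)/L_U$. We have $|w_U|\le\gamma G_U/L_U\le2\gamma$. For $|w|\le1$,
\[
D(a,ze^w)-D(a,z)=-aw+z(e^w-1)\le-w(a-z)+zw^2.
\]
Using (\ref{eq:margin}) and $L_Uw_U^2\le2\gamma^2G_U$, we obtain
\[
\sum_{U\in H_{\ell-1}}L_UD(y^U,z_Ue^{w_U})\le\Phi_\ell-(\gamma\mu-2\gamma^2)\sum_{U\in H_{\ell-1}}G_U(y^U+z_U)\le\Phi_\ell-\frac{\gamma\mu}4M^{\rm up}.
\]
The last step uses $\gamma=\mu/4$, and $G_U\ge L_U/2$ for updated keys. Since $D\ge0$, the bound remains true if we keep only the updated keys on the left.

An actual update uses an exponent $w_U+\zeta$ with $|\zeta|\le3\gamma\eta'$, by Lemma~\ref{lem:close}. This changes $D$ by $-y^U\zeta+z_Ue^{w_U}(e^\zeta-1)\le4|\zeta|(y^U+z_U)$. The total cost is at most $12\gamma\eta'M^{\rm up}=(\gamma\mu/8)M^{\rm up}$. Adding $e^{-\lambda}$ to a weight increases $D$ by at most $e^{-\lambda}$, and capping a weight at 1 does not increase $D$. A reset key has $D(y^U,e^{-\lambda})\le\lambda y^U+e^{-\lambda}$. Since $\gamma\mu/8=4\kappa$ and $e^{w_U+\zeta}\le2$, we conclude that
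\begin{equation}\label{eq:step}
\Phi_{\ell+1}\le\Phi_\ell-4\kappa M^{\rm up}+\lambda M^{\rm re}+\nu,\qquad M_{\ell+1}\le2M^{\rm up}+M^{\rm re}+\nu.
\end{equation}

\emph{Reset keys have little mass.} Each monomial contains fewer than $2^k$ keys, and $F_\ell(y)=\sum_Uy^UG_U\le2M_\ell$. By Lemma~\ref{lem:close},
\begin{equation}\label{eq:reset}
M^{\rm re}\le\frac2K\sum_{U\in\keys}y^U\partial_UF_\ell(y)\le\frac{2^{k+1}}KF_\ell(y)\le\frac{\kappa}{2\lambda}M_\ell.
\end{equation}

\emph{Combining the bounds.} Let $\Psi_\ell=\Phi_\ell+\kappa M_\ell$, so that $\kappa M_\ell\le\Psi_\ell\le2\lambda M_\ell$. By (\ref{eq:step}) and (\ref{eq:reset}),
\[
\Big(1+\frac\kappa{2\lambda}\Big)\Psi_{\ell+1}\le\Phi_{\ell+1}+2\kappa M_{\ell+1}\le\Phi_\ell+2\lambda M^{\rm re}+2\nu\le\Psi_\ell+2\nu.
\]
We have $\Psi_1\le4\lambda N^kL$, and $(1+\kappa/(2\lambda))^{T-1}\ge e^\lambda$ by the choice of $T$. Iterating gives $\Psi_T\le4\lambda\nu+4\lambda\nu/\kappa$. Therefore $M_T\le8\lambda\nu/\kappa^2<1$.
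\end{proof}

\subsection{Privacy and Utility Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The value of $\Gamma$ for $\Est$ is $O(C\Gamma^2)$. It follows that $\alpha$, $\lambda$, $K$, $L$, $T$, $b$ and $B$ are all at most $(C\Gamma)^c$, where $c$ depends on $k$ but not on $C$. Part (i) follows from Lemma~\ref{lem:always} and the cap on the number of calls to $\Est$.

For part (ii), consider a good run. We first check that the cap is not reached. Since all weights are at most 1, a record made in Line 4 increases $\sum_UG_{\ell,U}(y)$ by $\sum_Uh_U(y)\ge p_h(y)\ge2$. This sum never exceeds $2N^kL$, so each level has at most $N^kL$ such records in the whole run. Each of them accounts for at most $4N^k$ calls to $\Est$, and the remaining calls number at most $6TN^k$ per query. The total is at most
\[
10\,QTLN^{2k}\le10\,QN^{2k}(C\Gamma)^{2c}.
\]
As $\Gamma\ge2$, this is at most $Q'$ once $C$ is a large enough constant.

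Next, no record is made at level $T$. Otherwise, just before the call, Lemmas~\ref{lem:margin}, \ref{lem:always}(a) and~\ref{lem:potential} would give
\[
1\le h(y)+p_h(y)=\sum_{U\in H_{T-1}}h_U(y)(y^U+z_{T,U})\le M_T<1.
\]
So $H_T$ stays empty, level $T$ takes all remaining terms, and Line 10 does not abort.

Finally, $s\le(1+\eta'+\alpha)\Delta(q,y)\le3\alpha\Delta(q,y)$ by (\ref{eq:higher}). Summing the last bound of Lemma~\ref{lem:margin} over the levels, the answer is at most
\[
(1+\eta)q(y)+3\alpha T(2\alpha L+8B)\,\Delta(q,y).
\]
The coefficient of $\Delta(q,y)$ is at most $\Gamma^{c_k}$ for a suitable $c_k$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every $k\ge1$ there is a constant $C_k$ such that the following holds. Let $\eta,\beta\in(0,1/2]$, and let $q_1,\ldots,q_Q$ be public queries of degree $k$. There is an $\epsilon$-differentially private algorithm on inputs $x\in[0,1]^N$, running in time $(NQ\ln(2/\beta)/\eta)^{O_k(1)}$, whose outputs $\hat q_1,\ldots,\hat q_Q$ satisfy with probability at least $1-\beta$
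\[
|\hat q_i-q_i(x)|\le\eta\,q_i(x)+\frac1{\epsilon^k}\Big(\frac{\ln(NQ/\beta)}\eta\Big)^{C_k}\Delta(q_i,x)\qquad\text{for all }i.
\]
\end{theorem}

\begin{proof}
Draw a world as in Lemma~\ref{lem:pure} with $\pi=\beta/(3N)$, so that $\Lambda=O(\ln(N/\beta))$. Run the algorithm of Theorem~\ref{thm:core} with parameters $(Q,\Lambda^{-k},\eta/4,\beta/3)$ on the rescaled queries $\tilde q_i(X)=q_i(X/\omega)$. Output its answers, or zeros if it aborts. The output is a function of the transcript, so it is $\epsilon$-differentially private by Lemma~\ref{lem:pure}.

With probability at least $1-\beta/3$, no variable is boosted. Conditioned on this, the $y_v$ are independent with means $\omega x_v$. Fix $i$ and let $\Delta'=\omega^{-k}\Delta(q_i,x)$. Then $\mathbb E[\tilde q_i(y)]=q_i(x)$, and for $W\neq\emptyset$,
\[
\mathbb E[\partial_W\tilde q_i(y)]=\omega^{-|W|}\partial_Wq_i(x)\le\Delta'.
\]
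Apply Lemma~\ref{lem:kv} to each $\tilde q_i$ and each of its derivatives, and take a union bound. For some $t=O_k(\ln^k(NQ/\beta))$, with probability at least $1-\beta/3$, every $i$ satisfies $\Delta(\tilde q_i,y)\le(1+t)\Delta'$ and
\[
|\tilde q_i(y)-q_i(x)|\le t\sqrt{(q_i(x)+\Delta')\Delta'}\le\frac\eta4(q_i(x)+\Delta')+\frac{t^2}\eta\Delta'.
\]
Except with further probability $\beta/3$, Theorem~\ref{thm:core} gives
\[
\tilde q_i(y)\le\hat q_i\le(1+\eta/4)\tilde q_i(y)+\Gamma^{c_k}\Delta(\tilde q_i,y),
\]
where $\Gamma=O_k(\ln^{k+1}(NQ/\beta)/\eta)$. The claim follows since $(1+\eta/4)^2\le1+\eta$ and $\omega=\epsilon/10$.
\end{proof}

\begin{corollary}\label{cor:marginals}
Fix $k\ge1$, and let $\eta,\beta\in(0,1/2]$. There is a polynomial-time $\epsilon$-edge private algorithm that, with probability at least $1-\beta$, estimates every count
\[
n_{I,J}=\big|\{u:\ u\in S_i\text{ for all }i\in I,\ u\notin S_j\text{ for all }j\in J\}\big|,\qquad|I|+|J|\le k,
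\]
to within $\eta\,n_{I,J}+\epsilon^{-k}(\ln(nm/\beta)/\eta)^{O_k(1)}$.
\end{corollary}

\begin{proof}
Use the $2nm$ variables $A_{iu}$ and $1-A_{iu}$. One edge changes two of them. Each count is a sum of pairwise disjoint monomials, one for each element, so $\Delta\le1$. Apply Theorem~\ref{thm:main} with privacy parameter $\epsilon/2$.
\end{proof}

\section{Differentially Private Parallel Algorithms}

\subsection{Aggregation Algorithms}

\begin{definition}\label{def:agg}
An \emph{$R$-round aggregation algorithm} on $A\in[0,1]^{m\times n}$ starts with an empty billboard. Each round has three steps.
\begin{enumerate}
\item Every element $u$ computes a state $d_u\in[0,1]$, as an arbitrary function of its column and the billboard. The states are not published.
\item For every $i\in[m]$, an estimate of $(Ad)_i=\sum_uA_{iu}d_u$ is posted.
\item A coordinator may post anything computed from the billboard and fresh coins.
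\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:compile}
Let $\eta,\beta\in(0,1/2]$. For every $R$-round aggregation algorithm, the estimates can be produced in polynomial time so that the whole billboard is $\epsilon$-edge private. With probability at least $1-\beta$, every estimate of a total $(Ad)_i$ has error at most
\[
\eta\,(Ad)_i+(R/\epsilon)^2\big(\ln(nmR/\beta)/\eta\big)^{O(1)}.
\]
\end{theorem}

\begin{proof}
In each round, apply Theorem~\ref{thm:main} afresh to the point $x=(A,d)$, with $k=2$, privacy parameter $\epsilon/(2R)$ and failure probability $\beta/R$. Each total is a sum of pairwise disjoint monomials, so $\Delta\le1$. The error bound follows by a union bound over the rounds.

For privacy, fix the billboard at the start of a round. Changing $A_{iu}$ changes no state other than $d_u$, so $x$ changes in at most two coordinates. The round is $(\epsilon/R)$-edge private by group privacy, and adaptive composition completes the proof.
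\end{proof}

For instance, let $d_u$ indicate that $u$ lies in none of the sets chosen so far. Then the theorem releases all residual sizes in each round of a parallel greedy algorithm.

\subsection{Mixed Packing and Covering}

Now suppose that each row $i$ of $A$ has a public right-hand side $r_i$, and is publicly labeled as a \emph{packing} row or a \emph{covering} row. The \emph{load} of row $i$ under $d$ is $\ell_i=(Ad)_i/r_i$. The program is \emph{feasible} if some $d^*\in[0,1]^n$ gives load at most 1 to every packing row and at least 1 to every covering row. The notation of this subsection is independent of Section~\ref{sec:release}.

\begin{theorem}\label{thm:lp}
There is an absolute constant $C$ such that the following holds for $\eta,\beta\in(0,1/2]$. Suppose that $r_i\ge\epsilon^{-2}(\ln(nm/\beta)/\eta)^C$ for all $i$. Then a polynomial-time algorithm publishes a billboard that is $\epsilon$-edge private on all inputs, from which each element $u$ computes a bit $\hat d_u$. If the program is feasible, then with probability at least $1-\beta$ the vector $\hat d$ gives load at most $1+\eta$ to every packing row and at least $1-\eta$ to every covering row.
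\end{theorem}

\begin{proof}
We describe an aggregation algorithm. Set
\[
\theta=\eta/50,\qquad\chi=\ln(2m)/\theta,\qquad J=\lceil\chi/\theta\rceil,\qquad\tau=1/J,\qquad\gamma=\theta/(3\chi).
\]
The algorithm starts from $d=0$ and runs $J$ phases. When $t$ phases are complete, the weight of a row is
\[
w_i=e^{\chi\ell_i}(1-\chi\tau e^{5\theta})^t\quad\text{(packing)},\qquad w_i=e^{-\chi\ell_i}(1+\chi\tau e^{-\theta})^t\quad\text{(covering)},
\]
except that a \emph{retired} covering row has weight 0. Let $\mathrm{cost}_u$ and $\mathrm{gain}_u$ be the sums of $w_iA_{iu}/r_i$ over the packing rows and the covering rows respectively.

Let $\delta_0=0$, $\delta_1=\tau/(3n)$, and $\delta_{s+1}=\min\{\tau,(1+\gamma)\delta_s\}$ for $s\ge1$. A phase has rounds $s=1,2,\ldots$, and ends after the first round with $\delta_s=\tau$. All elements are active when a phase begins. Round $s$ proceeds as follows.
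\begin{enumerate}
\item Post estimates $\hat\ell_i$ of the loads. Permanently retire each covering row with $\hat\ell_i\ge2$.
\item Each active element computes its cost and gain using the estimated loads. If the gain exceeds $e^{4\theta}$ times the cost, it adds $\delta_s-\delta_{s-1}$ to $d_u$. Otherwise it is inactive for the rest of the phase.
\end{enumerate}
Each $d_u$ grows by at most $\tau$ per phase, so it stays in $[0,1]$. It is determined by column $u$ and the billboard. At the end, each element independently sets $\hat d_u=1$ with probability $d_u$.

There are $R=O(\ln^2(2m)\ln(3n)/\eta^4)$ rounds. Apply Theorem~\ref{thm:compile} with multiplicative error $\zeta=\theta/(4\chi)$ and failure probability $\beta/2$. This proves privacy. For large enough $C$, it also gives $|\hat\ell_i-\ell_i|\le\zeta(1+\ell_i)$ in every round, with probability at least $1-\beta/2$. Assume this from now on. Then a retired row has load at least 1. A covering row that is not retired in step 1 has load at most 3 at that time.

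We claim that the total weight never exceeds its initial value $m$, and we argue by induction over the rounds. While the claim holds, every packing row satisfies
\begin{equation}\label{eq:pack}
\ell_i\le\frac{\ln m-J\ln(1-\chi\tau e^{5\theta})}\chi\le\theta+e^{5\theta}(1+2\theta)\le1+9\theta,
\end{equation}
where we used $\chi\tau\le\theta\le1/100$. So in step 2, all rows of positive weight have load at most 3. Their estimated weights are therefore within a factor $e^{4\chi\zeta}=e^\theta$ of the true ones. Also, step 2 raises their loads by at most $3\gamma=\theta/\chi$. Indeed, the increase is at most $n\delta_1\le\gamma$ when $s=1$, and at most $\gamma\ell_i$ afterwards.

For $0\le a\le\theta$ we have $e^a-1\le e^\theta a$ and $1-e^{-a}\ge e^{-\theta}a$. So step 2 lowers the total weight by at least
\[
\chi(\delta_s-\delta_{s-1})\sum_{u\text{ stays active}}\big(e^{-\theta}\mathrm{gain}_u-e^\theta\mathrm{cost}_u\big).
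\]
Every summand is nonnegative, because an element that stays active has $\mathrm{gain}_u>e^{2\theta}\mathrm{cost}_u$. Within a phase, costs only rise and gains only fall. Let $h_u$ be the value of $e^{-\theta}\mathrm{gain}_u-e^{5\theta}\mathrm{cost}_u$ at the end of the phase, before $t$ is advanced. An element that became inactive has $h_u\le0$. Every other element raised its state by $\tau$ in total, with summands that were all at least $\max\{h_u,0\}$. Let $W_P$ and $W_C$ be the total packing and covering weights at the end of the phase. By feasibility, the phase lowers the total weight by at least
\[
\chi\tau\sum_u\max\{h_u,0\}\ge\chi\tau\sum_ud^*_uh_u\ge\chi\tau\big(e^{-\theta}W_C-e^{5\theta}W_P\big).
\]
Advancing $t$ changes the total weight by exactly the right-hand side. This proves the claim.

At the end, packing rows satisfy (\ref{eq:pack}). A covering row that was never retired has $w_i\le m$, and so
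\[
\ell_i\ge\frac{J\ln(1+\chi\tau e^{-\theta})-\ln m}\chi\ge e^{-\theta}(1-\theta)-\theta\ge1-3\theta.
\]
We have $9\theta\le\eta/5$, and each $r_i$ is at least a large multiple of $\ln(m/\beta)/\eta^2$. By Chernoff bounds, the rounded vector meets all the stated bounds except with probability $\beta/2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first show that our results have no analogue under node privacy. The proof is a packing argument in the style of~\cite{HT10}.

\begin{theorem}
Let $t$ be a positive integer with $\epsilon t<(m-1)\ln2$.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge t$, no $\epsilon$-node private algorithm estimates every $|S_i|$ to within $|S_i|/10+t/3$ with probability at least $1/2$ on all inputs.
\item No jointly $\epsilon$-node private algorithm meets the bounds of Theorem~\ref{thm:lp}, with $\eta=1/10$ and probability at least $1/2$, on all feasible programs with $2m+1$ rows, $(m+1)t$ elements and right-hand sides $t$.
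\end{enumerate}
\end{theorem}

\begin{proof}
For each $I\subseteq[m]$ we construct an input. The inputs differ only in the columns of $t$ \emph{special} elements, and an accurate output determines $I$. By group privacy, on the input for $\emptyset$, each $I$ is then decoded with probability at least $e^{-\epsilon t}/2>2^{-m}$. This is impossible.

For (a), let $S_i$ be the set of special elements if $i\in I$, and let it be empty otherwise. Then $i\in I$ exactly when the estimate of $|S_i|$ exceeds $t/2$.

For (b), add $t$ \emph{helper} elements for each $i\in[m]$. One covering row contains exactly the special elements. For each $i$ there are a packing row and a covering row. Both contain the helpers of $i$, together with the special elements if $i\in I$. The program is feasible: select the special elements and the helpers of each $i\notin I$. In an accurate solution, the helpers of $i$ have total at most $0.2t$ if $i\in I$, and at least $0.9t$ otherwise. So the outputs of the helpers determine $I$. By joint privacy, these outputs are $\epsilon$-differentially private in the columns of the special elements.
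\end{proof}

Finally, the multiplicative error cannot be removed, even under edge privacy. This follows from the reconstruction attack of~\cite{DN03,DY08}.

\begin{theorem}
Let $n$ be a power of two, and consider systems of sets $S_0,S_1,\ldots,S_n$ on $n$ elements. Suppose that an $\epsilon$-edge private algorithm estimates all of the sizes $|S_i\cap S_0|$, or all of the sizes $|S_i\setminus S_0|$, to within additive error $E$ with probability at least $9/10$ on every input. Then $E\ge\sqrt n/15$.
\end{theorem}

\begin{proof}
Complementing $S_0$ exchanges the two problems, so we consider intersections. Let $H$ be a Hadamard matrix whose first row is all ones, and let $S_i$ be the set of positions of $+1$ in row $i$. Let $S_0$ be uniformly random, with indicator vector $d$. Since $(Hd)_i=2|S_i\cap S_0|-|S_1\cap S_0|$, accurate answers give $Hd$ to within $3E$ in each coordinate. The matrix $H/\sqrt n$ is orthogonal, so we recover $d$ with squared Euclidean error at most $9E^2$. Rounding then gets at most $36E^2$ bits wrong. Overall, the expected number of wrong bits is at most $36E^2+n/10$. By edge privacy with $\epsilon\le1$, each bit is wrong with probability at least $1/(1+e)$. Thus $36E^2\ge(1/(1+e)-1/10)\,n$, which gives the claim.
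\end{proof}

\begin{thebibliography}{ENNV26}
\small
\bibitem[BPT11]{BPT11} G. Blelloch, R. Peng, K. Tangwongsan. Linear-work greedy parallel approximate set cover and variants. SPAA 2011.
\bibitem[CL23]{CL23} E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
\bibitem[DL24]{DL24} L. Dhulipala, G. Z. Li. Fine-grained privacy guarantees for coverage problems. arXiv:2403.03337, 2024.
\bibitem[DLR+22]{DLR22} L. Dhulipala, Q. Liu, S. Raskhodnikova, J. Shi, J. Shun, S. Yu. Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs. FOCS 2022.
\bibitem[DN03]{DN03} I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
\bibitem[DR14]{DR14} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
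\bibitem[DY08]{DY08} C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
\bibitem[ENNV26]{ENNV26} A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838, 2026.
\bibitem[Fit26]{Fit26} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem[GGK+25]{GGK25} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
\bibitem[GHKM23]{GHKM23} B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. Differentially private data release over multiple tables. PODS 2023.
\bibitem[GKK+24]{GKK24} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
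\bibitem[GKMS23]{GKMS23} B. Ghazi, R. Kumar, P. Manurangsi, T. Steinke. Algorithms with more granular differential privacy guarantees. ITCS 2023.
\bibitem[GLM+10]{GLM10} A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
\bibitem[HHR+14]{HHR14} J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.
\bibitem[HR10]{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem[HT10]{HT10} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
\bibitem[HZ18]{HZ18} Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA 2018.
\bibitem[KMS21]{KMS21} H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
\bibitem[KRSY11]{KRSY11} V. Karwa, S. Raskhodnikova, A. Smith, G. Yaroslavtsev. Private analysis of graph structure. VLDB 2011.
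\bibitem[KV00]{KV00} J. H. Kim, V. H. Vu. Concentration of multivariate polynomials and its applications. Combinatorica 20(3), 2000.
\bibitem[LN93]{LN93} M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
\bibitem[You01]{You01} N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
\bibitem[Zou26]{Zou26} Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
\end{thebibliography}

\end{document}
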